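# On Eliminating Free Variables Sparsely from Conic Programs without Large Generic Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eliminating the free variables of a conic linear program gives a standard-form problem with the same central path, but it can turn sparse constraints into dense ones. We show that this can be avoided unless some simplex tableau of the constraint matrix contains a large *generic block*, that is, a square submatrix with no zero subdeterminant. If no generic block has order greater than $\omega$, then the elimination can be done so that each of the $n$ remaining variables occurs in at most $\varphi(\omega)\log^2 n$ equations, whatever the original sparsity pattern. If all tableau entries are at most $\kappa$ in absolute value, the bound is $O(\kappa^6\log^2 n)$, and for rational data $O(\kappa^8\log^2 n)$ is attained in polynomial time. This covers integer matrices with bounded subdeterminants. Some network problems require $\Omega(\log n)$, and a large generic block forces dense constraints for a suitable choice of free and fixed variables. As a by-product, for fixed $\omega$ and rational data, a sparsest nonzero null vector can be found in randomized polynomial time.

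**Keywords:** Free variables, conic optimization, sparse null space basis, circuit imbalance, bounded subdeterminants, matroid minors.

## 1 Introduction

Interior-point methods (IPMs) for linear, second-order cone and semidefinite programming are usually implemented for problems whose primal variables all lie in a cone $K$. Applications often lead instead to the primal problem

$$\min\{c^Tx+g^Tz : Ax+Ez=b,\ x\in K\}\tag{1}$$

and its dual

$$\max\{b^Ty : A^Ty+s=c,\ E^Ty=g,\ s\in K^*\},\tag{2}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $z\in\mathbb R^p$ is free. The free variables make the reduced Newton system indefinite, so the sparse Cholesky factorization no longer applies. Anjos and Burer (2008) review the remedies:

- One can write $z$ as a difference of nonnegative vectors, or place it in a second-order cone. The data stay sparse, but the dual loses its interior.
- One can regularize the Newton system, following Mészáros (1998). The data stay sparse, but the search direction is perturbed. Anjos and Burer show how to retain global convergence.
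- One can eliminate $z$ from the equations. Interiors and search directions are unaffected, but the data tend to fill in. Kobayashi et al. (2007) give heuristics for limiting the fill.

Loss of structure is one reason why Anjos and Burer set elimination aside. It is natural to ask when that loss is intrinsic to the problem, and when it results from a poor choice among equivalent systems of equations.

In this paper, we answer this question in terms of the matrix $F:=[A\ \ E]$, which we take to have full row rank. A *tableau* of $F$ is a matrix $F_B^{-1}F$, where $B$ is a basis. A *generic block* is a square submatrix of a tableau whose square submatrices are all nonsingular. We use two parameters:

- $\omega\ge1$ is the largest order of a generic block.
- $\kappa\ge1$ is the largest absolute value of a tableau entry, known as the *circuit imbalance*.

We prove the following for $n\ge2$.

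1. The free variables can be eliminated so that every column of the new constraint matrix has at most $\varphi(\omega)\log^2n$ nonzeros, where $\varphi$ depends on $\omega$ alone. The bound $O(\kappa^6\log^2n)$ also holds (Corollary 4.2).
2. For rational data, $O(\kappa^8\log^2n)$ is achieved in deterministic polynomial time. For each fixed $\omega$, the bound $\varphi(\omega)\log^2 n$ is achieved in randomized polynomial time (Theorems 5.1 and 5.2).
3. In any family of matrices on which $\omega$ is unbounded, one can declare some variables free and fix others at zero so that $n$ is arbitrarily large and every elimination has more than $n^2/4$ nonzeros. Even for $\kappa=1$, a factor $\log n$ is necessary (Proposition 6.2).

Statements 1 and 3 form a dichotomy. If all choices of free and fixed variables are allowed, then the worst-case number of nonzeros after the best elimination is either $O(n\log^2 n)$ or quadratic for infinitely many $n$.

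### 1.1 Some remarks

First, the upper bounds assume nothing about the sparsity pattern of $F$. They are of interest even when $p=0$. For example, they show that every integer matrix with subdeterminants at most $\Delta$ in absolute value is row-equivalent to a matrix with $O(\Delta^6\log^2n)$ nonzeros per column, because $\kappa\le\Delta$ by Cramer's rule. To our knowledge, no nearly linear bound on the number of nonzeros was known for general fixed $\Delta$. The case of graphs is known, and we discuss it in Section 4.2.

Second, the cone plays no role in these bounds. For linear programming (LP), short columns also make the Schur complement matrix sparse and cheap to form. For semidefinite programming, the conclusion concerns the constraint data only.

Finally, the results have limits. The function $\varphi$ is not explicit, and the powers of $\kappa$ are large. We do not bound the condition number of the new matrix, and we report no computations. We also make no claim that $\omega$ is small for the test problems of Anjos and Burer.

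### 1.2 Structure of this paper

Section 2 expresses elimination as the choice of a basis of a subspace. Section 3 recalls two covering theorems on which we rely. In Section 4, we state the algorithm and prove the main bound. Section 5 implements the algorithm in polynomial time. Section 6 treats Cholesky fill and lower bounds, and Section 7 lists open questions.

## 2 The Basic Elimination Framework

Assume that $E$ has full column rank. Choose $y^0$ with $E^Ty^0=g$, and let the columns of $Z$ be a basis of $\ker E^T$. Then (1) is equivalent, up to the constant $b^Ty^0$ in the objective, to

$$\min\{(c-A^Ty^0)^Tx : \bar Ax=Z^Tb,\ x\in K\},\qquad \bar A:=Z^TA.\tag{3}$$

Dual solutions correspond through $y=y^0+Z\bar y$. The feasible vectors $x$ and $s$ are therefore unchanged, and so is the central path in these variables.

Since $F$ has full row rank, $y\mapsto A^Ty$ is injective on $\ker E^T$. Hence the matrices $\bar A$ that can occur are exactly those whose rows form a basis of

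$$R:=\{A^Ty : E^Ty=0\}\subseteq\mathbb R^n.\tag{4}$$

We call any such matrix an *elimination*.

Let $W$ be a subspace of $\mathbb R^N$, where $N$ is a finite set of coordinates. For $S\subseteq N$, the *restriction* $W_S$ consists of the vectors of $W$ supported in $S$. A *minor* of $W$ is a coordinate projection of a restriction. A minor of a minor is again a minor, and the orthogonal complement of a minor of $W$ is a minor of $W^\perp$.

Declaring variables free restricts the row space of $F$, and fixing variables at zero projects it. In particular, $R$ is a minor of the row space.

A *basis matrix* of $W$ is a matrix whose rows form a basis of $W$. Minors of $W$ correspond to minors of the column matroid of a basis matrix. Every matroid minor is represented by $[I\ \ T]$ for some submatrix $T$ of a tableau (see Oxley (2011)). Thus, for $a\ge2$, $F$ has a generic block of order $a$ exactly when its column matroid has the uniform matroid $U_{a,2a}$ as a minor.

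A nonzero vector of $W$ with inclusion-minimal support is called *elementary*, and its support is a *circuit* of $W$. Let $\kappa(W)$ be the largest ratio $|v_i/v_j|$ of two nonzero entries of an elementary vector. This quantity is the same for $W$ and $W^\perp$, does not increase under taking minors, and equals $\kappa$ for the row space of $F$ (Ekbatani et al., 2022).

Given positive weights $w_j$, we write $w(S):=\sum_{j\in S}w_j$. The *girth* of $W$ is the least weight of a circuit, and it is infinite if $W=0$.

## 3 The Covering Bounds of Geelen–Nelson and Dadush et al.

The parameters $\omega$ and $\kappa$ enter the main proof only through the next two results.

**Theorem 3.1** (Geelen and Nelson (2015)). *Let $a\ge1$, and let $\mathcal M$ be a minor-closed class of matroids that does not contain all uniform matroids of rank $a+1$. Then either $\mathcal M$ contains all $\mathrm{GF}(q)$-representable matroids for some prime power $q$, or there is an integer $d$ such that every matroid of rank $r\ge1$ in $\mathcal M$ is covered by at most $r^d$ sets of rank at most $a$.*

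**Theorem 3.2** (Dadush et al. (2025)). *A real matrix of rank $r$ and circuit imbalance $\kappa$, whose columns are nonzero and pairwise nonparallel, has $O(\kappa r^4)$ columns.*

We treat both cases at once. Let $a,d\ge1$ be integers and let $\lambda\ge1$. We call $W$ *$(a,\lambda,d)$-thin* if the following holds for every minor of $W$ or of $W^\perp$: when the minor has dimension $r\ge1$, the columns of its basis matrix lie in a union of at most $\lambda r^d$ subspaces of dimension at most $a$. Thinness passes to minors and to orthogonal complements.

**Corollary 3.3.** *The row space and the kernel of $F$, and all their minors, are $(1,O(\kappa),4)$-thin. They are also $(\omega,1,d)$-thin for some $d$ that depends only on $\omega$.*

*Proof.* The first claim follows from Theorem 3.2 and the properties of $\kappa(W)$. For the second, consider the real-representable matroids with no $U_{\omega+1,2\omega+2}$ minor. This class is closed under minors and duality. By the Sylvester–Gallai theorem, it contains no projective plane over a finite field. Now apply Theorem 3.1 with $a=\omega$. □

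## 4 Sparse Elimination by Reweighting

From now on, "thin" means $(a,\lambda,d)$-thin, and all subspaces have at most $n$ coordinates. The letter $C$ denotes a constant that depends only on $a$ and $d$, and it may change from line to line.

Algorithm 1 builds a basis one row at a time. Whenever a coordinate is used, its weight doubles, which discourages later rows from using it. The parameter $\rho$ allows each row to be chosen only approximately optimally.

---

**Algorithm 1** Sparse Elimination

Let a subspace $U\subseteq\mathbb R^n$ and $\rho\ge1$ be given. Set $w_j:=1$ for all $j$.

**while** $U\ne0$ **do**

1. Find a nonzero $v\in U$ whose support has weight at most $\rho$ times the girth of $U$. Output $v$ as the next row.
2. Double $w_i$ for every $i\in\operatorname{supp}v$.
3. Choose a *pivot* $j\in\operatorname{supp}v$, and replace $U$ by $\{u\in U:u_j=0\}$.

**end while**

---

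The main result is as follows.

**Theorem 4.1.** *Let $U$ be thin, of dimension $r\ge1$. Then Algorithm 1 returns a basis matrix of $U$ whose pivot columns form a nonsingular triangular matrix. Every column has at most*

$$C\rho\,\lambda^{d+2}\ln(n+1)\,(1+\ln r)$$

*nonzeros.*

Taking $U=R$ and $\rho=1$, and using Corollary 3.3, we obtain statement 1 of the introduction.

**Corollary 4.2.** *There is a function $\varphi$ such that every problem (1) with $n\ge2$ has an elimination with at most $\min\{\varphi(\omega),\,O(\kappa^6)\}\log^2n$ nonzeros in each column.*

To prove Theorem 4.1, we must show that a thin subspace of large dimension has a light circuit. We do this by deleting coordinates at random. Give each coordinate $j$ an independent exponential lifetime of rate $w_j$, and let $W(t)$ be the restriction of $W$ to the coordinates alive at time $t$. Two facts will be used repeatedly:

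- A set $S$ of living coordinates survives a further time $t$ intact with probability $e^{-tw(S)}$.
- The expected number of coordinates deleted by time $t$ is at most $t\,w(N)$.

**Lemma 4.3.** *There is a number $\Gamma=C\lambda^{d+2}\ln(n+1)$ with the following property. If $W\subseteq\mathbb R^N$ is thin and has girth at least $\gamma>0$, then*

*(i) $W(\Gamma/\gamma)=0$ with probability at least $3/4$;*

*(ii) $\dim W\le2\Gamma\,w(N)/\gamma$.*

We first deduce the theorem, and then prove the lemma in Section 4.1.

*Proof of Theorem 4.1.* Each iteration lowers the dimension by one. Each row is nonzero at its own pivot and zero at all earlier pivots. This proves the first assertion.

The current subspace is always a restriction of the input, so it is thin. When its dimension is $k$, Lemma 4.3(ii) bounds its girth by $2\Gamma/k$ times the total weight. That iteration therefore multiplies the total weight by at most $1+2\rho\Gamma/k$. A column with $\theta$ nonzeros ends with weight $2^\theta$, and so

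$$2^\theta\le n\prod_{k=1}^r\Big(1+\frac{2\rho\Gamma}{k}\Big)\le n\exp\big(2\rho\Gamma(1+\ln r)\big).$$

Taking logarithms gives the bound. □

### 4.1 Proof of Lemma 4.3

The proof rests on two propositions. The first uses the covering property for $W^\perp$ to bound the dimension that a light set can support. The second combines this with the covering property for $W$ to count the light circuits. In both, $W$ is thin and has girth at least $\gamma$.

**Proposition 4.4.** *If $\beta\ge1$ and $w(S)\le\beta\gamma$, then*

$$\dim W_S\le C\lambda\beta^d\big(1+\ln(\lambda\beta)\big)^d.$$

*Proof.* Replacing $W$ by $W_S$, we may assume that $S=N$. We may also assume that $k:=\dim W\ge a+1$. Choose a set $P$ of $k$ coordinates onto which $W$ projects isomorphically.

For each $Y\subseteq P$ with $|Y|=a+1$, let $V_Y$ be the space of vectors in $W$ that vanish on $P\setminus Y$. Its dimension is $a+1$. Run the deletion process for $a+1$ periods, each of length $(a+4)(\ln k)/\gamma$.

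If the surviving part of $V_Y$ is nonzero at the start of a period, fix one of its circuits. That circuit has weight at least $\gamma$, so it survives the period with probability at most $k^{-(a+4)}$. If it does not survive, the dimension drops. There are at most $k^{a+1}$ sets $Y$. Hence the probability that some $V_Y$ retains a nonzero vector to the end is at most

$$k^{a+1}(a+1)k^{-(a+4)}\le k^{-2}\le 1/4.$$

By Markov's inequality, with probability at least $1/2$ the number of deleted coordinates is at most

$$\sigma:=2(a+1)(a+4)\beta\ln k.$$

So there is a set $X$ with $|X|\le\sigma$ such that

$$\text{every nonzero }v\in W\text{ that vanishes on }X\text{ has more than }a+1\text{ nonzeros in }P.\tag{5}$$

For $u\in\mathbb R^{P\setminus X}$, let $v$ be the unique vector of $W$ that equals $u$ on $P\setminus X$ and vanishes on $P\cap X$. Define a matrix $T$ by $Tu:=v_{X\setminus P}$. By (5), any $a+1$ or fewer columns of $T$ are linearly independent. In particular, $P\setminus X$ is empty if $X\setminus P$ is.

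The graph of $T$ is a minor of $W$. Its orthogonal complement is thus a minor of $W^\perp$, with basis matrix $[T\ \ {-I}]$ and dimension at most $\sigma$. By thinness, the columns of $T$ lie in at most $\lambda\sigma^d$ subspaces of dimension at most $a$. Each subspace contains at most $a$ of these columns. Therefore

$$k\le|X|+|P\setminus X|\le\sigma+a\lambda\sigma^d\le C\lambda\beta^d(\ln k)^d.\tag{6}$$

Since $(\ln k)^d\le C\sqrt k$, inequality (6) gives $\ln k\le C(1+\ln(\lambda\beta))$. Substituting this back into (6) proves the result. □

**Proposition 4.5.** *For $\alpha\ge1$, the number of circuits of $W$ of weight at most $\alpha\gamma$ is at most $(n+1)^D$, where $D=C\lambda^{d+2}\alpha^{d^2+1}$.*

*Proof.* Let $\mathcal J$ be this family of circuits. Recall that $\mathcal J$ *shatters* a set $H$ if every subset of $H$ has the form $J\cap H$ with $J\in\mathcal J$. By the Sauer–Shelah lemma (Sauer, 1972), a family of subsets of an $n$-set that shatters no set larger than $D$ has at most $(n+1)^D$ members. It suffices, then, to bound the size of a shattered set.

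Suppose that a set $H$ of size $2^h$ is shattered, with $h\ge1$. Label its elements by the binary strings of length $h$. For $i=1,\dots,h$, choose $J_i\in\mathcal J$ such that $J_i\cap H$ consists of the elements whose $i$-th bit is 1.

The set $S:=J_1\cup\dots\cup J_h$ has weight at most $\alpha h\gamma$. Put $\ell:=1+\ln(\lambda\alpha)$, so that $1+\ln(\lambda\alpha h)\le\ell h$. Proposition 4.4 gives

$$k:=\dim W_S\le C\lambda\alpha^d\ell^dh^{2d}.\tag{7}$$

Let $f_j\in\mathbb R^k$, $j\in S$, be the columns of a basis matrix of $W_S$. Each $J_i$ is the support of a vector of $W_S$. Hence there are $u_1,\dots,u_h\in\mathbb R^k$ with

$$J_i=\{j\in S:u_i^Tf_j\ne0\}.$$

Call $\{i:u_i^Tf=0\}$ the *pattern* of a vector $f\in\mathbb R^k$. The $2^h-1$ elements of $H$ with nonzero labels lie in $S$, and their columns have distinct patterns.

On the other hand, a subspace $V$ of dimension at most $a$ contains vectors of at most $(h+1)^a$ different patterns. To see this, let $f\in V$, and let $V_f$ be the subspace of $V$ orthogonal to all $u_i$ with $i$ in the pattern of $f$. Since $f\in V_f$, that pattern equals $\{i:u_i\perp V_f\}$, so it is determined by $V_f$. Moreover, $V_f$ is cut out of $V$ by at most $a$ of the $u_i$.

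By thinness, the columns $f_j$ lie in at most $\lambda k^d$ such subspaces. Together with (7), this yields

$$2^h\le1+\lambda k^d(h+1)^a\le C\lambda^{d+1}\alpha^{d^2}\ell^{d^2}h^{2d^2+a}.\tag{8}$$

Since $h^{2d^2+a}\le C2^{h/2}$, inequality (8) implies $h\le C\ell$. Substituting back and using $\ell^{3d^2+a}\le C\lambda\alpha$, we find $2^h\le C\lambda^{d+2}\alpha^{d^2+1}$. Subsets of shattered sets are shattered, so every shattered set obeys twice this bound. □

*Proof of Lemma 4.3.* Let $D\ge1$ be the exponent of Proposition 4.5 for $\alpha=2$. Divide time into consecutive periods of lengths

$$t_i:=\frac{D\ln(n+1)+i+2}{2^i\gamma},\qquad i=0,1,2,\dots$$

Their total length is $(2D\ln(n+1)+6)/\gamma$. This is at most $\Gamma/\gamma$ for $\Gamma:=11D\ln(n+1)$.

Suppose that the surviving subspace has girth at least $2^i\gamma$ at the start of period $i$. It is a restriction of $W$, and hence thin. By Proposition 4.5, it has at most $(n+1)^D$ circuits of weight at most $2^{i+1}\gamma$. The probability that any of them survives the period is at most

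$$(n+1)^De^{-t_i2^i\gamma}=e^{-(i+2)}.$$

Restriction creates no new circuits. So if none of them survives, the girth is at least $2^{i+1}\gamma$ when the next period starts.

Since $\sum_{i\ge0}e^{-(i+2)}<1/4$, with probability at least $3/4$ this happens in every period. The girth of $W(\Gamma/\gamma)$ is then infinite, which proves (i).

By Markov's inequality, with probability at least $1/2$ no more than $2\Gamma w(N)/\gamma$ coordinates are deleted by time $\Gamma/\gamma$. This event and the event in (i) must intersect. At least $\dim W$ deletions are needed to reduce $W$ to zero, and (ii) follows. □

### 4.2 Other Sparsity Results

We now compare these results with earlier work and identify the ideas that we have borrowed.

Finding a sparsest null space basis is NP-hard (Coleman and Pothen, 1986). Heuristics are studied by Gilbert and Heath (1987), Kobayashi et al. (2007), and Scott and Tůma (2022).

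For the cycle space of a graph, strong bounds are known. Rizzi (2009) constructs cycle bases of logarithmic average length. Freedman and Hastings (2021) construct cycle bases that use each edge $O(\log^2n)$ times. Theorem 4.1 extends the latter statement from graphs to all real matrices with bounded $\omega$.

For totally unimodular matrices, Gurjar et al. (2021) and Gurjar and Vishnoi (2021) prove that there are polynomially many near-minimum circuits, and Golynski and Horton (2002) compute a minimum circuit basis. These proofs use Seymour's decomposition theorem, which has no known counterpart for general fixed $\Delta$. Proposition 4.5 has a worse exponent in the totally unimodular case, but it needs no decomposition.

Nelson and van Zwam (2015) use matroid structure theory to show that a proper minor-closed class of binary codes is not asymptotically good. Section 4.1 is valid over any field, and Theorem 3.1 applies both to such a class and to its dual class. Lemma 4.3(ii) therefore gives a short proof that its codes of constant rate have minimum distance $O(\log n)$.

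The closest predecessor of Proposition 4.4 is the work of Davies et al. (2025). They bound girth by applying matroid density bounds to the traces of fundamental circuits on a subset of a basis, and we use the same idea. The binary labels in Proposition 4.5 are the standard device relating primal and dual VC-dimension (Assouad, 1983). Doubling the girth in rounds appears in Fenner et al. (2016), and the reweighting in Algorithm 1 follows Chazelle and Welzl (1989). The step that we believe to be new is the use of both covering properties together in Proposition 4.5. It is what turns the polynomial estimate of Proposition 4.4 into a logarithmic girth bound.

## 5 Implementation

Only step 1 of Algorithm 1 needs discussion. In this section, the data are rational. The weights are powers of two not exceeding $2^n$, so they have polynomial encoding length.

When $\kappa$ is moderate, it is enough to minimize a weighted $\ell_1$-norm.

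**Theorem 5.1.** *For rational data and $n\ge2$, an elimination with $O(\kappa^8\log^2n)$ nonzeros per column can be computed in polynomial time by solving at most $n^2$ linear programs. The value of $\kappa$ need not be known.*

*Proof.* Write the current subspace as $U=\ker M$. For every coordinate $j$ that is not identically zero on $U$, find an optimal basic solution of

$$\min\{w^T(v^++v^-) : M(v^+-v^-)=0,\ \ v_j^+-v_j^-=1,\ \ v^+,v^-\ge0\}.\tag{9}$$

Put $v:=v^+-v^-$. Because the solution is basic, no nonzero vector of $U$ is supported in $\operatorname{supp}v\setminus\{j\}$. Hence $v$ is elementary. Since $v_j=1$, its nonzero entries have absolute values in $[1/\kappa,\kappa]$.

Let $v^*$ be an elementary vector whose support has minimum weight. Take $j\in\operatorname{supp}v^*$ and scale so that $v_j^*=1$. For this $j$,

$$w(\operatorname{supp}v)\le\kappa\sum_iw_i|v_i|\le\kappa\sum_iw_i|v_i^*|\le\kappa^2\,w(\operatorname{supp}v^*).$$

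The lightest of the computed vectors thus satisfies step 1 with $\rho=\kappa^2$. Theorem 4.1 and Corollary 3.3 complete the proof. □

When only $\omega$ is bounded, the random deletion process itself solves step 1 exactly. The method resembles the contraction algorithm of Karger (1993) and the information set decoding of Prange (1962). Geelen and Kapadia (2018) obtain results of this kind for low-rank perturbations of graphic matroids.

**Theorem 5.2.** *Fix $\omega$. Given a rational matrix with no generic block of order greater than $\omega$, and positive rational weights, one can find a minimum-weight circuit of its row space, or of its kernel if nonzero, in polynomial time with probability at least $1/2$. Consequently, the same holds for finding an elimination with at most $\varphi(\omega)\log^2n$ nonzeros per column.*

*Proof.* Let $W\subseteq\mathbb R^N$ be the subspace in question, with $|N|\le n$ and girth $\gamma$. Let the integer $L\ge1$ be at least the bound of Proposition 4.4 for $\beta=2$. It depends only on $\omega$.

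One trial works as follows. Repeatedly delete a living coordinate, chosen with probability proportional to its weight, until the surviving subspace has dimension at most $L$. Then list all circuits of that subspace. The listing takes polynomial time, because an elementary vector of a $k$-dimensional space is determined up to scale by $k-1$ of its zero coordinates. The deletions occur in the same random order as in the process $W(t)$.

Fix a circuit $J$ of weight $\gamma$, and start with $S:=J$. While some $v\in W$ satisfies

$$0<w(\operatorname{supp}v\setminus S)\le\gamma/L,$$

add $\operatorname{supp}v$ to $S$. Each addition increases $\dim W_S$. After $L$ additions we would have $w(S)\le2\gamma$ and $\dim W_S>L$, contrary to Proposition 4.4. So the procedure stops with $w(S)\le2\gamma$ and $\dim W_S\le L$. At that point, the projection $W'$ of $W$ onto $N\setminus S$ has girth at least $\gamma/L$.

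Put $t:=L\Gamma/\gamma$. All of $S$ is alive at time $t$ with probability at least $e^{-2L\Gamma}$. By Lemma 4.3(i), $W'(t)=0$ with probability at least $3/4$. The two events concern disjoint sets of coordinates, so they are independent. If both occur, then $W(t)=W_S$. In that case the trial stops by time $t$ and lists $J$.

One trial therefore succeeds with probability at least $\frac34e^{-2L\Gamma}$, which is $(n+1)^{-O(1)}$ for fixed $\omega$. Polynomially many trials make the failure probability exponentially small. The argument applies to every subspace met in Algorithm 1, which gives the last assertion. □

## 6 Cholesky Fill and Lower Bounds

In LP, an IPM applied to (3) factors the matrix $\bar AXS^{-1}\bar A^T$, where $X$ and $S$ are diagonal. The regularized method of Anjos and Burer factors $AXS^{-1}A^T+\delta^{-1}EE^T$ instead. Define the *width* of a symmetric sparsity pattern as the least, over all orderings, of the maximum column count of its symbolic Cholesky factor. This is the treewidth plus one.

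The next result controls the width and the column counts together. It combines Theorem 4.1 with nested dissection, which Stern and Vavasis (1993) applied to null space bases.

**Theorem 6.1.** *Let (1) be an LP with $n\ge2$, and suppose that the pattern of $AXS^{-1}A^T+\delta^{-1}EE^T$ has width $\tau$. Then there is an elimination for which the pattern of $\bar AXS^{-1}\bar A^T$ has width $O(\tau\log n)$, and whose column counts are at most $O(1+\log\tau)$ times the bound of Corollary 4.2.*

*Proof.* Take a tree decomposition of the given pattern with bags of size at most $\tau$. Attach each column of $F$ as a leaf to a bag containing its support. Then duplicate bags until all degrees are at most three. Each edge of the resulting tree divides the columns of $F$ into two sides, and at most $\tau$ rows have nonzeros on both sides.

Any set $Q$ of at least two columns of $A$ is divided by some edge into parts $Q_1,Q_2$ of size at most $2|Q|/3$. We claim that

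$$\dim R_Q-\dim R_{Q_1}-\dim R_{Q_2}\le\tau.\tag{10}$$

Each $v\in R_Q$ equals $A^Ty$ for a unique $y\in\ker E^T$. Requiring $y$ to vanish on the rows that meet both sides imposes at most $\tau$ linear conditions. Under these conditions, $y=y^1+y^2$, where $F^Ty^1$ and $F^Ty^2$ are supported on opposite sides. No cancellation occurs between them, so $v\in R_{Q_1}\oplus R_{Q_2}$. This proves (10).

Starting from all columns of $A$, divide recursively down to single columns. This gives a binary hierarchy of depth $O(\log n)$. We build a basis of each $R_Q$ from the bottom up, together with a pivot set $P_Q$ on which that basis is nonsingular.

For a single column, $\dim R_Q\le1$ and the construction is immediate. Otherwise, let $U$ consist of the vectors of $R_Q$ that vanish on $P_{Q_1}\cup P_{Q_2}$. This is a restriction of $R$, and it is a complement of $R_{Q_1}\oplus R_{Q_2}$ in $R_Q$. By (10), its dimension is at most $\tau$. Apply Algorithm 1 to $U$ with $\rho=1$, and append the resulting rows and pivots. The enlarged pivot submatrix is block triangular and nonsingular.

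Each column belongs to $O(\log n)$ sets of the hierarchy. Theorem 4.1 with $r\le\tau$ therefore gives the stated column counts.

Finally, rows created for disjoint sets have disjoint supports. Order the rows so that children precede parents. The Cholesky column of a row created for $Q$ then involves only rows created for $Q$ or its ancestors, and there are $O(\tau\log n)$ of these. □

We close with four lower bounds. Part (i) is the converse in the dichotomy, and part (ii) shows that sparsity of the data cannot replace the hypothesis on $\omega$. Part (iii) shows that Corollary 4.2 is tight up to one factor of $\log n$ for fixed $\kappa$. Part (iv) shows that the width in Theorem 6.1 is tight up to a factor of $\log\log n$ for $\tau=3$. The constructions in (ii) and (iii) are standard.

**Proposition 6.2.**

*(i) If $F$ has a generic block of order $a\ge2$, then one can declare some variables free and fix others at zero so that $n=2a$ variables remain and every elimination has more than $n^2/4$ nonzeros.*

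*Moreover, for infinitely many $n$ there are instances with $O(n)$ nonzeros of each of the following kinds:*

*(ii) $F$ has entries in $\{0,1\}$, and every elimination has $\Omega(n^2)$ nonzeros.*

*(iii) $\kappa=1$, and every elimination has $\Omega(n\log n)$ nonzeros.*

*(iv) $\tau=3$, and every elimination has $\Omega(n\log n/\log\log n)$ nonzeros and leads to width $\Omega(\log n/\log\log n)$.*

*Proof.* (i) Let $T$ be the block. Declare free the basic variables outside its rows, and fix the nonbasic variables outside its columns. Then $R$ is the row space of $[I\ \ T]$. A combination of exactly $q\ge1$ rows has $q$ nonzeros in the first half. It has at most $q-1$ zeros in the second half, since $T$ is generic. Each of the $a$ rows of an elimination thus has at least $a+1$ nonzeros.

(ii) Gallager (1963) shows that there are $0/1$ matrices $H$ of size $(n/2)\times n$, with $O(n)$ nonzeros, in which any $\varepsilon n$ columns are independent over $\mathrm{GF}(2)$. Here $\varepsilon>0$ is a constant. Such columns are also independent over $\mathbb R$. Take $A=I$, and let $E$ be a maximal independent set of columns of $H^T$. Then $R=\ker H$ has dimension at least $n/2$, and each of its nonzero vectors has $\Omega(n)$ nonzeros.

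(iii) Take a connected cubic graph with $n$ edges and girth $\Omega(\log n)$ (Erdős and Sachs, 1963). Let $A=I$, and let $E$ be the oriented edge–node incidence matrix with one node removed. Then $F$ is totally unimodular, and $R$ is the cycle space. Its dimension exceeds $n/3$, and the support of each nonzero vector contains a cycle.

(iv) Let $h\ge2$, and take the complete $h$-ary tree of height $h$, which has $n=h^h$ leaves. The vector $y$ has a coordinate $\eta_u$ for each node $u$ and a further coordinate $\xi_u$ for each internal node. The columns of $A$ select the values $\eta_u$ at the leaves. The columns of $E$ express the equations

$$\eta_{u_i}=\eta_u+i\,\xi_u,\qquad i=1,\dots,h,$$

where $u_1,\dots,u_h$ are the children of $u$. The values at the children determine $(\eta_u,\xi_u)$, so $F$ has full row rank. Ordering the coordinates from the leaves upward, with $\xi_u$ before $\eta_u$, shows that $\tau=3$.

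If $(\eta_u,\xi_u)\ne0$, then $\eta$ vanishes at no more than one child of $u$. Hence, if $\xi_u\ne0$ at a node of height $l$, then $A^Ty$ has at least $(h-1)^l\ge h^l/4$ nonzeros. The $h^{h-l}$ coordinates $\xi_u$ at height $l$ can be prescribed independently on $\ker E^T$. Every elimination therefore has at least $h^{h-l}$ rows with at least $h^l/4$ nonzeros each, for every $l=1,\dots,h$. Its total number of nonzeros is at least

$$\sum_{l=1}^hh^{h-l}\,\frac{h^l-h^{l-1}}4=\frac{n(h-1)}4.$$

Some column meets at least $(h-1)/4$ rows. These rows form a clique in the pattern of $\bar AXS^{-1}\bar A^T$, so the width is at least $(h-1)/4$. Since $h=\Theta(\log n/\log\log n)$, the result follows. □

## 7 Conclusion and Future Research

We have studied how much sparsity must be lost when free variables are eliminated from a conic program. When the order of the generic blocks is bounded, $O(\log^2n)$ nonzeros per column suffice, and the constant is polynomial in the circuit imbalance. When it is unbounded, some choices of free and fixed variables force dense constraints.

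Several questions remain. We do not know whether $\log^2n$ can be replaced by $\log n$, or whether $\varphi$ can be taken to be a polynomial. For use in floating-point IPMs, one would also like $\bar A$ to be well conditioned.

A stronger question is whether some *tableau* of $R$ always has a nearly linear number of nonzeros when $\kappa$ is bounded. Such a tableau would have polynomially bounded condition number. For graphs, low-stretch spanning trees provide one. A positive answer in general could lead to fast solvers for the Newton systems of all LPs with bounded subdeterminants.
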